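# A Short Proof of the Subgradient Theorem for Group Theoretic Duals in Integer Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper starts from the dual problem that Fisher and Shapiro [5] attach to an integer programming (IP) problem with integer data. Its objective is a concave Lagrangian $L$, evaluated by solving a shortest route problem over a finite abelian group. Their primal-dual ascent algorithm rests on Theorem C.1 of [5], the one result they state as a theorem. It says that, when the group problem is feasible, the subgradients at a dual feasible point are exactly the vectors

$$\text{(convex combination of residuals of optimal irreducible solutions)}+\text{(non-negative combination of columns with zero reduced cost)}.$$

We give a short proof of this theorem in full.

The proof in [5], which adapts Grinold [7], computes the directional derivatives of $L$ by a subsequence argument and then applies a separating hyperplane. It takes for granted that the set of vectors above is closed. Today the theorem is an instance of the subdifferential formula for polyhedral functions (e.g., Hang, Jung and Sarabi [8; (2.5)]), and the quickest derivation known to us quotes linear programming (LP) duality or Farkas' lemma. That quotation contains the difficulty, since Farkas' lemma for integer matrices is a special case of the theorem (see the end of section 3).

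Written out in full, the quick derivation has two parts. One is a proof of Farkas' lemma: by induction (Bartl [1]), by an active set method (Dax [4]), or by a minimal support argument followed by a nearest point argument (Kager [10]). The other is a reduction that discards the inactive constraints and homogenizes the rest.

Our proof replaces both parts by one minimization. Given a subgradient $\gamma$ at $\bar u$, we minimize

$$L(\bar u,x)+\tfrac12\|Nx-b-\gamma\|^2 \tag{1.1}$$

over convex combinations of irreducible solutions plus non-negative vectors. Rounding shows that a minimum exists, because the data lie on a lattice. A single use of the subgradient inequality then shows that the minimizer supplies the required weights. No separation theorem, formula for directional derivatives, induction or minimal support argument is needed. The only existence theorem taken from analysis is that a continuous function attains its minimum on a compact set.

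The ingredients have a history. The function (1.1) is an augmented Lagrangian in the sense of Hestenes [9] and Powell [15]. Lemma 3.2 below is the known link between its minimization and a proximal step in the dual (Moreau [13], Rockafellar [16]). Showing that such a step must vanish is a device familiar from Minty's work on maximal monotonicity [12]. The splitting into integer and fractional parts comes from the usual proof of Gordan's lemma (see Schrijver [17; §16.4]).

The closest earlier argument we know is that of Korman, McCann and Seis [11; §2], who approach LP duality by a quadratic penalty. In their finite dimensional treatment the existence of a minimizer is assumed, and the penalty parameter must be sent to a limit. Here existence is proved and the parameter stays equal to one. Our contribution is the combination of these ideas into a complete short proof.

Section 2 sets up the Lagrangian, and section 3 proves the theorem. Section 4, which the proof does not need, uses the same minimization to obtain an ascent method that terminates whenever the dual value is finite. Section 5 closes with some remarks.

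## 2. The Lagrangian and Its Properties

Relative to a basis of determinant $\pm D$, and apart from a constant in the objective, the IP problem of [5] is

$$\min\ cx \quad\text{s.t.}\quad Nx\le b,\quad x\in X=\Big\{x\in \mathbb Z^n_+ \ \Big|\ \sum_{j=1}^n x_j\alpha_j=\beta\Big\}. \tag{2.1}$$

Here $N$ is an $m\times n$ matrix with columns $a_j$, and $\alpha_1,\dots,\alpha_n,\beta$ belong to an abelian group of order $D$. By Cramer's rule, $Dc$ and $DN$ have integer entries. We write inner products by juxtaposition and use the Euclidean norm.

For $u\in\mathbb R^m$, let

$$L(u,x)=cx+u(Nx-b),\qquad L(u)=\inf_{x\in X}L(u,x),\qquad U=\{u\mid c+uN\ge0\}.$$

As in [5], we assume that $X$ is not empty and that $U$ contains a non-negative vector. The subgradient inequality in Appendix C of [5] ranges over all $u$, so $L$ is defined by this formula on all of $\mathbb R^m$. The sign constraints $u\ge0$ enter in section 4.

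Let $x^1,\dots,x^T$ be the *irreducible* solutions, meaning the points of $X$ with $\prod_j(x_j+1)\le D$, and put $\gamma^t=Nx^t-b$. The following fact, due to Gomory [6], belongs to the setting of the theorem. We prove it so that nothing need be quoted.

**Lemma 2.1:** If $u\in U$, then $L(u)=\min_t L(u,x^t)$. If $u\notin U$, then $L(u)=-\infty$.

**Proof:** Since $D\alpha_j=0$, changing a coordinate by a multiple of $D$ preserves the group equation. If $c_j+ua_j<0$, repeatedly adding $D$ to $x_j$ gives $L(u)=-\infty$. If $u\in U$, reducing all coordinates modulo $D$ does not increase $L(u,x)$, so the infimum is attained.

Let $x$ be the lexicographically least minimizer. Suppose two different integer vectors $y,z$ with $0\le y,z\le x$ had the same group sum. Then $x\pm(y-z)$ would both lie in $X$. Their values average to $L(u)$, so both would be minimizers, and one of them precedes $x$. Hence the $\prod_j(x_j+1)$ integer vectors between $0$ and $x$ have distinct group sums, and $x$ is irreducible. ∎

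Define the convex set

$$Q=\Big\{\sum_t\lambda_tx^t+\mu\ \Big|\ \lambda\ge0,\ \sum_t\lambda_t=1,\ \mu\in\mathbb R^n_+\Big\}.$$

For a point $x\in Q$ written in this form,

$$L(u,x)=\sum_t\lambda_tL(u,x^t)+\sum_j\mu_j(c_j+ua_j),\qquad Nx-b=\sum_t\lambda_t\gamma^t+\sum_j\mu_ja_j. \tag{2.2}$$

Lemma 2.1 and the first of these equations give

$$L(u)=\inf_{x\in Q}L(u,x)\quad\text{for all }u\in\mathbb R^m. \tag{2.3}$$

## 3. Characterization of the Subgradients

Fix $\bar u\in U$, and let

$$\partial L(\bar u)=\{\gamma\mid L(u)\le L(\bar u)+(u-\bar u)\gamma\ \text{ for all }u\in\mathbb R^m\},$$

$$T(\bar u)=\{t\mid L(\bar u,x^t)=L(\bar u)\},\qquad J(\bar u)=\{j\mid c_j+\bar ua_j=0\}.$$

**Theorem 3.1** (Fisher and Shapiro [5; Theorem C.1]): In the setting of section 2, for every $\bar u\in U$ we have $\partial L(\bar u)=P(\bar u)$, where

$$P(\bar u)=\Big\{\sum_{t\in T(\bar u)}\lambda_t\gamma^t+\sum_{j\in J(\bar u)}\mu_ja_j\ \Big|\ \lambda\ge0,\ \sum_{t\in T(\bar u)}\lambda_t=1,\ \mu\ge0\Big\}.$$

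**Proof:** By (2.2), a point of $Q$ has $L(\bar u,x)=L(\bar u)$ exactly when its weights vanish outside $T(\bar u)$ and $J(\bar u)$. Thus

$$P(\bar u)=\{Nx-b\mid x\in Q,\ L(\bar u,x)=L(\bar u)\}. \tag{3.1}$$

For such an $x$ and any $u$, (2.3) gives $L(u)\le L(u,x)=L(\bar u)+(u-\bar u)(Nx-b)$. Hence $P(\bar u)\subset\partial L(\bar u)$.

The opposite inclusion follows from two properties of

$$f(x)=L(\bar u,x)+\tfrac12\|Nx-b-\gamma\|^2,$$

both valid for every $\gamma\in\mathbb R^m$.

**Lemma 3.1:** The function $f$ attains its minimum on $Q$.

**Proof:** Let $K=\operatorname{conv}\{x^1,\dots,x^T\}+[0,1]^n$. Rounding $\mu$ down shows that $Q$ is the union of the compact sets $z+K$, $z\in\mathbb Z^n_+$. Let $g(z)$ be the minimum of $f$ on $z+K$. It depends only on $(cz,Nz)$, a point of the lattice $D^{-1}\mathbb Z^{m+1}$.

Both terms of $f$ are bounded below on $Q$. So the inequality $f(x)\le g(0)$ bounds both terms, and therefore bounds $Nx$ and $cx$. As $K$ is bounded, $g(z)\le g(0)$ leaves only finitely many possibilities for $(cz,Nz)$. Thus $g$ has a least value, which is the minimum of $f$. ∎

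**Lemma 3.2:** Let $x^*$ minimize $f$ on $Q$, and let $v=Nx^*-b-\gamma$. Then

$$L(\bar u+v)=L(\bar u+v,x^*)=L(\bar u,x^*)+v\gamma+\|v\|^2. \tag{3.2}$$

**Proof:** The gradient of $f$ at $x^*$ is $c+(\bar u+v)N$. Since $Q$ is convex and $x^*$ is a minimizer, $(c+(\bar u+v)N)(x-x^*)\ge0$ for all $x\in Q$. In other words, $x^*$ minimizes $L(\bar u+v,\cdot)$ on $Q$, and the first equality follows from (2.3). The second is the substitution $Nx^*-b=\gamma+v$. ∎

To finish the proof of Theorem 3.1, let $\gamma\in\partial L(\bar u)$ and take $x^*$ and $v$ as in the lemmas. The subgradient inequality $L(\bar u+v)\le L(\bar u)+v\gamma$, combined with (3.2), reads

$$\big[L(\bar u,x^*)-L(\bar u)\big]+\|v\|^2\le0.$$

Both terms are non-negative, so both are zero. Thus $L(\bar u,x^*)=L(\bar u)$ and $\gamma=Nx^*-b$, and $\gamma\in P(\bar u)$ by (3.1). ∎

The special case mentioned in the introduction is $D=1$, $c=0$, $b=0$, $\bar u=0$, with $N$ any integer matrix. The only irreducible solution is then $0$. The theorem says that $\gamma$ is a non-negative combination of the columns of $N$ if and only if $u\gamma\ge0$ whenever $uN\ge0$. This is Farkas' lemma for $N$, so any self-contained proof of Theorem 3.1 has to establish at least that much.

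## 4. Use of the Construction in Dual Ascent

The IP dual problem is

$$w=\sup\{L(u)\mid u\in U,\ u\ge0\}. \tag{4.1}$$

Section 3 used only (2.2), (2.3), the finiteness of the list $x^1,\dots,x^T$, and the integrality of $Dc$ and $DN$. This allows two changes.

First, we absorb the sign constraints by adding slack columns. Throughout this section $N$, $c$ and $x^t$ stand for $(N,I)$, $(c,0)$ and $(x^t,0)$, and $L$ is defined by (2.3). Then $U$ is the feasible set of (4.1), the values of $L$ on it are unchanged, and $L=-\infty$ elsewhere. By the definition of a subgradient, $u\in U$ is optimal if and only if $0\in\partial L(u)$. By Theorem 3.1 this means $0\in P(u)$. This is the optimality test of [5; Lemma 3.3], applied to all of $T(u)$, together with its converse.

Second, we may keep only the $x^t$ with $t$ in a nonempty index set $S$. Write $Q_S\subset Q$ and $L_S\ge L$ for the resulting set and function. The function $L_S$ is also finite exactly on $U$, and Lemmas 3.1 and 3.2 apply to it.

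Taking $\gamma=0$ gives the following proximal cutting plane method. Methods of this kind are standard (see Bertsekas [3; Chapter 5]), and finite termination of the underlying multiplier method for LP goes back to Polyak and Tret'yakov [14] and Bertsekas [2].

**STEP 1:** Choose $u\in U$ and a nonempty set $S$.

**STEP 2:** Find $x^*$ minimizing $L(u,x)+\frac12\|Nx-b\|^2$ on $Q_S$, and put $v=Nx^*-b$. By Lemma 3.2, $L_S(u+v)$ is finite, so $u+v\in U$.

**STEP 3:** Solve the shortest route problem at $u+v$, obtaining $t$ with $L(u+v)=L(u+v,x^t)$. If $L(u+v)<L_S(u+v)$, add $t$ to $S$ and return to step 2.

**STEP 4:** If $v=0$, stop. Otherwise move from $u$ to $u+v$ and return to step 2.

**Theorem 4.1:** In the setting of section 2, every move strictly increases $L(u)$. If $w<+\infty$, the method stops after finitely many iterations, with $u$ optimal in (4.1) and with $x^*\in Q$ satisfying $Nx^*=b$ and $cx^*=w$. If $w=+\infty$, the values $L(u)$ tend to $+\infty$.

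**Proof:** Whenever step 4 is reached, $L(u+v)=L_S(u+v)$, and Lemma 3.2 gives

$$L(u+v)=L(u+v,x^*)=L(u,x^*)+\|v\|^2\ge L(u)+\|v\|^2.$$

So every move increases $L$. The first equality and (3.1) also show that $v\in\partial L(u+v)$. If $v=0$, then $u$ is optimal, $Nx^*=b$, and $w=L(u,x^*)=cx^*$.

By Theorem 3.1, only finitely many different sets occur as $\partial L(u')$ with $u'\in U$. Each is closed, being an intersection of closed half-spaces. Hence there is a $\delta>0$ such that each of them either contains $0$ or lies at distance at least $\delta$ from $0$. Every move therefore ends at an optimal point or gains at least $\delta^2$, and no move can start at an optimal point.

Step 3 returns to step 2 at most $T$ times in all, because the index it adds is new. If $w<+\infty$, there are only finitely many moves, so the method stops. If $w=+\infty$, no point is optimal, so there are infinitely many moves, each gaining at least $\delta^2$. ∎

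## 5. Conclusions

The subgradient theorem of [5] follows from one quadratic minimization, whose minimizer exists by rounding and directly supplies the weights. The rounding relies on the rationality of $c$ and $N$, which is part of the setting of [5]; the vectors $b$, $\bar u$ and $\gamma$ may be arbitrary real vectors. The proofs through Farkas' lemma also cover irrational $c$ and $N$, and ours does not.

The method of section 4 gives increasing lower bounds without a line search or an anti-cycling rule. It is a different algorithm from the primal-dual simplex method of [5], since its master problem is a convex quadratic program. We make no claim about its computational performance.
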